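\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
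\newcommand{\mass}{\mathsf{m}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\trace}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{Closed-Loop Inverter Probing Identifies Every\\ Radial Feeder in Nearly Minimum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator can learn the topology of a distribution feeder by perturbing inverter injections and reading the voltage response. With exact data, an inverter at every leaf is known to be enough. With noisy data, it has not been known how long probing must last or how the injections should be chosen. This work answers both questions for radial feeders, under the linearized grid model with voltages metered at all buses. Multiply the resistance of each line by the total inverter rating downstream of it, and let $u$ be the smallest product. Let $\sigma^2$ bound the noise variance at each meter. Every feeder can then be identified with $1+\sigma^2/u^2$ probing actions, up to polylogarithmic factors. Conversely, every feeder requires on the order of $\sigma^2/u^2$ actions under the least favorable noise correlation. The proposed scheme needs no prior knowledge of the tree, the resistances, or $u$. It feeds measured voltages back into the injections, so that inverters sharing a line come to act in unison. For binary feeders with $N$ buses, equal ratings, and $\sigma\geq u$, the worst-case number of actions is shown to be exactly of order $(\sigma^2/u^2)\log^2N$. Feedback is essential. With $C$ inverters and up to logarithms, fixing the injections in advance costs a factor of $C$ in the worst case, and moving one inverter at a time costs a factor of $C^2$.
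\end{abstract}

\section{Introduction}\label{sec:intro}
Most monitoring and control tasks in a distribution grid start from a model of the feeder, and that model is often missing or out of date. One remedy is to infer the topology from the statistics of voltage data~\cite{Bolognani,Deka}; see~\cite{Tutorial} for a survey. Cavraro and Kekatos proposed a faster one, in which smart inverters briefly change their injections while voltages are recorded at all buses~\cite{CK}. They proved that, under a linearized model, noiseless responses determine a radial feeder whenever every leaf hosts an inverter. For noisy data they gave a convex estimator without a recovery guarantee, and they left the optimal choice of injections open.

The appeal of probing is its speed, and noise is what limits that speed. To our knowledge, the best available guarantee is that of~\cite{CKgraph}. There, inverters act one at a time, and an inverter of rating $c$ acts $256\sigma^2/(cr_{\min})^2$ times. Here $\sigma$ bounds the noise and $r_{\min}$ is the smallest line resistance. The total grows linearly with the number $C$ of inverters. It grows faster if the lines near the substation become stronger as the feeder becomes larger. The mixed-integer estimator of~\cite{MILP} is designed for noisy data, but comes with no bound on the probing time. The identifiability results in all three works presume at least $C$ actions, chosen in advance.

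Related questions have been studied under other data models. Probing injections for learning loads on a known network are designed in~\cite{Bhela}. References~\cite{Du,Fabbiani} choose operating points sequentially to improve admittance estimates. Sample and precision limits for learning admittances from voltage and injection data appear in~\cite{Li,Liu}, and noiseless phasor snapshots are counted in~\cite{Rin}. Hierarchical matrices can be recovered from few matrix--vector products when the hierarchy is given~\cite{Halikias,Chen}. In grid probing the hierarchy is the unknown, each input entry is limited by a rating, and each output entry is noisy.

This work determines how long probing has to last. The governing quantity is the \emph{swing} of a line, that is, the voltage change across it when all downstream inverters move by their full ratings. No action produces a larger change, so the smallest swing $u$ suggests a limit of $\sigma^2/u^2$ actions. It is far from clear that this limit can be reached. Producing the full swing seems to require knowing which inverters lie downstream, which is the very information being sought. Moreover, all lines must be resolved at once.

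We establish three results. First, a single scheme reaches the limit on every radial feeder up to polylogarithmic factors, whatever its depth, degrees, or spread of resistances. A matching lower bound also holds feeder by feeder. Second, for feeders of bounded degree with equal ratings, the worst-case time is found up to a constant factor. Third, the cost of giving up feedback or simultaneous actuation is found up to logarithms. On a natural family of feeders, the guarantee of~\cite{CKgraph} grows as $C^3$ and ours as $\log^2C$; see Table~\ref{tbl}.

Several ingredients are borrowed. The bottom-up stages resemble parallel tree contraction~\cite{MillerReif}. The feedback loop is a form of noisy power iteration~\cite{HardtPrice}, localized by smooth weights in the spirit of~\cite{LeeNaor}. The change-of-measure arguments and the halving search over $u$ are standard in sequential testing~\cite{Lattimore}, and the open-loop scheme uses weighing designs~\cite{Hotelling}. The main new step is Lemma~\ref{le:amplify}. It uses a sign property of tree networks to show that localized feedback amplifies weak voltage differences, and that the rest of the feeder cannot cancel them.

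Section~\ref{sec:model} sets up the model and Section~\ref{sec:limits} states the results. Section~\ref{sec:algorithm} develops the closed-loop scheme, and Section~\ref{sec:conclusions} concludes. The remaining proofs are in the appendix.

As for \emph{notation}, vectors and matrices are boldface, $\one$ is the vector of ones, $\one_{\mcU}$ is the indicator of a set $\mcU$, and $\be_g$ is a standard basis vector. Logarithms are natural unless a base is shown. The letter $K$ and the symbol $O(\cdot)$ refer to absolute constants, which may differ between occurrences.

\section{Modeling Preliminaries}\label{sec:model}

\subsection{Radial feeders}
A \emph{feeder} is a tree on the buses $\mcN:=\{0,\ldots,N\}$ with $N\geq2$, rooted at the substation $0$, together with positive line resistances. Bus $n\neq0$ has parent $\pi(n)$, and the line joining them has resistance $r_n$. The set $\mcD_n$ contains $n$ and its descendants. Two buses are \emph{comparable} if one descends from the other. The voltage sensitivity matrix $\bR$ has entries
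\begin{equation*}
R_{mn}:=\sum_{k\neq0:\ m,n\in\mcD_k}r_k ,
\end{equation*}
the resistance shared by the paths from the substation to $m$ and to $n$. Thus $\varrho(p,q):=R_{pp}-R_{pq}$ is the resistance between $p$ and the deepest common ancestor of $p$ and $q$. It is zero if $q\in\mcD_p$ and at least $r_p$ otherwise. The definition gives
\begin{align}
R_{nm}-R_{\pi(n)m}&=r_n\ \text{ if } m\in\mcD_n,\ \text{ and } 0 \text{ otherwise};\label{eq:P1}\\
R_{pm}-R_{qm}&\leq\varrho(p,q),\ \text{ with equality if } m\in\mcD_p \text{ and } q\notin\mcD_p.\label{eq:P2}
\end{align}

\subsection{Probing model}
Bus $n$ has a known \emph{rating} $c_n\geq0$, the largest change of injection allowed for probing. It is zero at the substation and at buses without an inverter. Let $C\geq1$ be the number of inverters and $c_{\min}$ their smallest rating. Define
\begin{equation*}
c(\mcU):=\sum_{n\in\mcU}c_n,\qquad \bar c_n:=c(\mcD_n),\qquad \Lambda:=\frac{c(\mcN)}{c_{\min}},\qquad L:=\lceil\log(4N\Lambda)\rceil .
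\end{equation*}
Note that $L\geq3$ and $e^L\geq N+1$. For equal ratings, $\Lambda=C$ and $L=O(\log N)$.

A probing \emph{action} is a vector $\bdelta$ with $|\delta_n|\leq c_n$ for all $n$. As in~\cite{CK,CKgraph}, the voltage change measured for action $t$ is
\begin{equation}\label{eq:model}
\tilde{\mathbf v}(t)=\bR\bdelta(t)+\bz(t),
\end{equation}
and the substation always reads zero. On buses $1,\ldots,N$, the noise $\bz(t)$ is zero-mean Gaussian with a fixed covariance $\bSigma$, independent of $\bdelta(t)$ and of the past. The covariance is unknown, and is called \emph{admissible} if $\Sigma_{nn}\leq\sigma^2$ for all $n$, where $\sigma>0$ is known. Any correlation across buses is allowed, so the noise covers load variations as well as meter errors.

The \emph{swing} of line $n$ and the smallest swing are
\begin{equation}\label{eq:swing}
u_n:=r_n\bar c_n,\qquad u:=\min_{n\neq0}u_n .
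\end{equation}
By \eqref{eq:P1}, no action changes the voltage across line $n$ by more than $u_n$. Moreover, $u>0$ exactly when every leaf hosts an inverter, which is the identifiability condition of~\cite{CK}.

\section{Probing Time for Topology Identification}\label{sec:limits}

\subsection{Problem formulation}
A \emph{scheme} knows the ratings and $\sigma$. It chooses each action from the earlier readings, possibly at random, and it may stop and report a tree on $\mcN$. Fix $0<\eta\leq1/4$. A scheme is \emph{$\eta$-reliable} if, for every feeder and admissible covariance, it reports a wrong tree with probability at most $\eta$. It \emph{identifies a feeder in $T$ actions} if, with probability at least $1-\eta$, it reports the correct tree after at most $T$ actions.

Resistances are easy to find once the tree is known. By \eqref{eq:P1}, repeating the action $\delta_n=c_n$ a total of $O(1+\sigma^2\log(N/\eta)/(\tau u)^2)$ times gives all of them to relative accuracy $\tau$, with probability at least $1-\eta$. We therefore focus on the tree.

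\subsection{The probing time of an arbitrary feeder}

\begin{theorem}\label{th:upper}
There is an $\eta$-reliable scheme that, under every admissible covariance, identifies every feeder with $u>0$ in
\begin{equation*}
T\leq KL^9\Big(1+\frac{\sigma^2}{u^2}\Big)\log\frac{\log(4+\sigma/u)}{\eta}
\end{equation*}
actions. The scheme is not given $u$, and its number of arithmetic operations is polynomial in $N$ and $T$.
\end{theorem}

The scheme is built in Section~\ref{sec:algorithm}, and the proof is completed in the appendix. No feeder admits a substantially better guarantee.

\begin{theorem}\label{th:lower}
For every feeder with $u>0$, there is an admissible covariance under which any $\eta$-reliable scheme that identifies the feeder in $T$ actions has
\begin{equation*}
T\geq\frac{\sigma^2}{u^2}\log\frac1{4\eta}.
\end{equation*}
One can take $\bSigma=\sigma^2\bI$ if a line of smallest swing feeds a leaf, or joins two buses that have no inverters and are not the substation.
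\end{theorem}

\begin{IEEEproof}
Consider two feeders with different trees and matrices $\bR$ and $\bR'$, restricted to buses $1,\ldots,N$. By the chain rule, the Kullback--Leibler divergence between the laws $P$ and $P'$ of the first $T$ actions and readings is
\begin{equation}\label{eq:KL}
\mathrm{KL}=\frac12\sum_{t=1}^T\E_P\big\|\bSigma^{-1/2}(\bR-\bR')\bdelta(t)\big\|_2^2 .
\end{equation}
The Bretagnolle--Huber inequality states that $P(A^c)+P'(A)\geq\frac12e^{-\mathrm{KL}}$ for every event $A$~\cite[Th.~14.2]{Lattimore}. Let $A$ be the event that the first tree is reported within $T$ actions. If $P(A^c)\leq\eta$ and $P'(A)\leq\eta$, then
\begin{equation}\label{eq:BH}
\mathrm{KL}\geq\log\frac1{4\eta}.
\end{equation}

Let $u_n=u$. Since $N\geq2$, another line shares an endpoint with line $n$. Reattach it to the other endpoint of line $n$, which gives a different tree. In the new feeder, let the resistance between $n$ and $\pi(n)$ tend to zero. The two trees agree once that line is contracted. Hence $(\bR-\bR')\bdelta$ tends, uniformly over actions, to $r_n(\one_{\mcD_n}^\top\bdelta)\one_{\mcD_n}$, where $|r_n\one_{\mcD_n}^\top\bdelta|\leq u$. The covariance $\bSigma=\frac{\sigma^2}2(\bI+\one_{\mcD_n}\one_{\mcD_n}^\top)$ is admissible and satisfies $\one_{\mcD_n}^\top\bSigma^{-1}\one_{\mcD_n}\leq2/\sigma^2$. In the limit $\mathrm{KL}\leq Tu^2/\sigma^2$, and \eqref{eq:BH} gives the claim.

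If $n$ is a leaf, the same bound on $\mathrm{KL}$ holds for $\bSigma=\sigma^2\bI$. In the other special case, form the second feeder by exchanging the labels $n$ and $\pi(n)$. Only two mean readings change, each by at most $u$, so again $\mathrm{KL}\leq Tu^2/\sigma^2$.
\end{IEEEproof}

\subsection{Feeders of bounded degree}
When each bus has few children, the logarithmic factors can be found exactly. The following feeders are the hardest ones, up to a constant.

\begin{example}\label{ex}
Take a complete binary tree of height $H\geq1$ rooted at the substation, and insert an extra bus in the middle of every line. Place an inverter of unit rating at each of the $C=2^H$ leaves, so that $N=4C-4$. Size each line for the rating it serves by setting $r_n=u/\bar c_n$. Let $\mcB_H$ be the family of all labelings of this feeder that put the inverter buses on the leaves.
\end{example}

\begin{theorem}\label{th:bounded}
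(i) Given $\Delta\geq1$ and $\mu>0$, there is a scheme that, under every admissible covariance, identifies every feeder with $u\geq\mu$ and at most $\Delta$ children per bus in
\begin{equation*}
T\leq K\Big(1+\frac{\Delta\sigma^2}{\mu^2}\Big)\log(2\Lambda)\log\frac{N\Lambda}{\eta}
\end{equation*}
actions. (ii) If a scheme identifies every member of $\mcB_H$ in $T$ actions under $\bSigma=\sigma^2\bI$, then
\begin{equation*}
T\geq\frac{H\sigma^2}{16u^2}\Big(\log\frac{2^{\lfloor H/2\rfloor}}{4\eta}-2\Big).
\end{equation*}
\end{theorem}

Consider feeders with equal ratings, a known smallest swing $u\leq\sigma$, and a fixed degree bound $\Delta\geq2$. By Theorem~\ref{th:bounded}, their worst-case probing time is of order $(\sigma^2/u^2)\log N\log(N/\eta)$.

\subsection{The value of feedback}
A scheme is \emph{open-loop} if its actions do not depend on the readings. It is \emph{single-inverter} if each action has at most one nonzero entry, whether or not it uses feedback.

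\begin{theorem}\label{th:open}
(i) Given $\mu>0$, every feeder with $u\geq\mu$ is identified, under every admissible covariance, by an open-loop scheme in $KL^9C(1+\sigma^2/\mu^2)\log(1/\eta)$ actions, and by a single-inverter scheme in $KL^9C(1+C\sigma^2/\mu^2)\log(1/\eta)$ actions.

(ii) Suppose a scheme identifies every member of $\mcB_H$ in $T$ actions under $\bSigma=\sigma^2\bI$. Then
\begin{equation*}
T\geq\frac{(C-1)\sigma^2}{4u^2}\log\frac1{4\eta}\ \text{ if it is open-loop},\qquad
T\geq\frac{C^2\sigma^2}{4u^2}\log\frac1{4\eta}\ \text{ if it is single-inverter}.
\end{equation*}
\end{theorem}

Part (ii) holds however the data are processed, so it applies to the estimators of~\cite{CK,CKgraph,MILP}. On $\mcB_H$ we have $r_{\min}=2u/C$, and the rule of~\cite{CKgraph} prescribes $64C^3\sigma^2/u^2$ actions. The gain over that rule is not confined to this family. With equal ratings $c$, every feeder with $u>0$ has $u\geq cr_{\min}$, so the rule always prescribes at least $256C\sigma^2/u^2$ actions.

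\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Actions on $\mcB_H$ in units of $\sigma^2/u^2$, for $\sigma\geq u$ and fixed $\eta<1/4$}
\label{tbl}\centering
\begin{tabular}{|l|l|}
\hline
Guarantee of~\cite{CKgraph} & $64C^3$\\
Best single-inverter scheme & $C^2$, up to logarithms\\
Best open-loop scheme & $C$, up to logarithms\\
Best closed-loop scheme & $\log^2C$, up to a constant\\
\hline
\end{tabular}
\end{table}

\section{A Closed-Loop Probing Algorithm}\label{sec:algorithm}
This section constructs a routine $\textsc{Recover}(\mu)$, whose input $\mu$ is a presumed lower bound on $u$. Throughout the analysis we assume $0<\mu\leq u$.

\subsection{Stages and queries}\label{subsec:stages}
The routine learns subtrees in order of their total rating. It runs one stage for each threshold
\begin{equation}\label{eq:thresholds}
S=2^{k-1}c_{\min},\qquad k=0,\ldots,\lceil\log_2\Lambda\rceil .
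\end{equation}
The following terms refer to the current threshold.
\begin{itemize}
\item A bus $n\neq0$ is \emph{light} if $\bar c_n\leq S$. All other buses, including the substation, are \emph{heavy}.
\item A heavy bus $n\neq0$ is \emph{critical} if $\bar c_n\leq2S$. It is a \emph{tip} if it has no heavy child.
\item The buses are partitioned into \emph{units}. Each light bus $n$ with a heavy parent gives the light unit $\mcD_n$, with \emph{head} $n$ and \emph{anchor} $\pi(n)$. Each heavy bus is a unit by itself, and is its own head and anchor. The anchor of unit $g$ is denoted by $a(g)$.
\item The \emph{star} of a heavy bus is the set of units anchored at it. A set of units is identified with the buses it covers.
\end{itemize}
Every heavy bus $p\neq0$ has a tip in $\mcD_p$. The star of a tip $b$ covers $\mcD_b$, so its rating exceeds $S$. A critical bus has at most one heavy child, so its heavy descendants form a path of critical buses ending at a tip.

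At the start of a stage, the light buses and the rooted forest they induce are known. The units are therefore known, but the anchors of the light units are not. The stage finds the critical buses, their stars, and the paths they form. This is exactly what is needed to start the stage with threshold $2S$. In the first stage no bus is light. After the last stage all buses except the substation are light, and joining the roots of the forest to the substation completes the tree.

Driving a set $\mcU$ at \emph{level} $s$ means choosing $\delta_n=sc_n$ for $n\in\mcU$. A \emph{query} repeats an action $\lceil\sigma^2/\varepsilon^2\rceil$ times and averages the readings, so that each has noise variance at most $\varepsilon^2$. The parameters are
\begin{equation}\label{eq:parameters}
\begin{gathered}
J:=\lceil K_1L^3\rceil,\qquad \kappa:=(K_2L)^{-1/2},\qquad D:=\lceil\tfrac12\log_2N\rceil,\\
W:=\frac{\kappa\mu}{32},\qquad \rho:=\frac{W}{8L},\qquad \varepsilon:=\frac{\rho}{70},\qquad \xi:=\frac{8\varepsilon}{\kappa},
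\end{gathered}
\end{equation}
where $K_1$ and $K_2$ are absolute constants fixed in Section~\ref{subsec:guarantee}. In particular,
\begin{equation}\label{eq:relations}
\rho=70\varepsilon,\qquad \kappa\xi=8\varepsilon,\qquad \kappa\mu\geq12\rho,\qquad \xi\leq\mu/100 .
\end{equation}

Levels will be Gaussian. The routine aborts if a level falls outside $[-1,1]$, or if one of its steps cannot be carried out. We analyze the idealized routine in which \eqref{eq:model} accepts all real levels, and bound the probability of an excessive level at the end. The only concentration tool needed is Bernstein's inequality for sub-exponential variables~\cite[Secs.~2.6--2.8]{Vershynin}, in two standard forms.

\begin{lemma}\label{le:bernstein}
There is an absolute constant $k_0>0$ such that, for $0<\tau\leq1$, each statement below fails with probability at most $2e^{-k_0\tau^2J}$.
\begin{enumerate}
\item[(i)] If $\by_1,\ldots,\by_J$ are i.i.d.\ zero-mean Gaussian vectors and $\bA\succeq\mathbf0$, then $J^{-1}\sum_j\by_j^\top\bA\by_j$ is within a factor $1\pm\tau$ of its mean.
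\item[(ii)] Let $x$ and $y$ be linear combinations of independent random signs and zero-mean Gaussians. Then the average of $J$ independent copies of $xy$ is within $\tau(\E x^2\,\E y^2)^{1/2}$ of $\E xy$.
\end{enumerate}
\end{lemma}

The claims in the rest of this section hold provided that no application of Lemma~\ref{le:bernstein} fails. Section~\ref{subsec:guarantee} bounds the probability of such a failure.

\subsection{Calibrating the units}\label{subsec:calibration}
We will twice use the following test. Drive some disjoint groups of buses at independent $N(0,\kappa^2)$ levels $s_{\mcU}$ for $J$ queries, leaving the other buses idle. The difference between the readings at $p$ and $q$ is $\sum_{\mcU}\theta_{\mcU}(p,q)s_{\mcU}$ plus noise, where
\begin{equation*}
\theta_{\mcU}(p,q):=\sum_{m\in\mcU}c_m(R_{pm}-R_{qm}).
\end{equation*}
Fit this difference by a multiple of the single level $s_{\mcU}$ using least squares, and call the slope $\hat\theta_{\mcU}(p,q)$. The triple $(p,q,\mcU)$ \emph{passes} if the root-mean-square residual is at most $4\varepsilon$. The same $J$ queries serve all triples.

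\begin{lemma}\label{le:test}
If $\theta_{\mcU'}(p,q)=0$ for all groups $\mcU'\neq\mcU$, then $(p,q,\mcU)$ passes. If it passes, then $|\hat\theta_{\mcU}(p,q)-\theta_{\mcU}(p,q)|\leq\xi$, and $|\theta_{\mcU'}(p,q)|\leq\xi$ for all $\mcU'\neq\mcU$.
\end{lemma}

\begin{IEEEproof}
Write the difference as $\theta_{\mcU}s_{\mcU}+x$, where $x$ is independent of $s_{\mcU}$. Its variance $\omega^2$ equals $\kappa^2\sum_{\mcU'\neq\mcU}\theta_{\mcU'}^2$ plus a noise term in $[0,4\varepsilon^2]$. Apply Lemma~\ref{le:bernstein}(ii) with $\tau=1/10$ to $s_{\mcU}^2$, $x^2$, and $s_{\mcU}x$. The slope error is then at most $\omega/\kappa$, and the residual lies in $[\omega/2,2\omega]$. If the other coefficients vanish, then $\omega\leq2\varepsilon$ and the triple passes. If it passes, then $\omega\leq8\varepsilon=\kappa\xi$.
\end{IEEEproof}

A stage begins by running this test with the units as groups. Let $g=\mcD_n$ be a light unit and $q$ a heavy bus. By \eqref{eq:P2}, $\theta_g(n,q)=\bar c_n\varrho(n,q)\geq u_n$. By \eqref{eq:P1}, the choice $q=\pi(n)$ attains equality and passes. Let $\hat u_n$ be the smallest slope $\hat\theta_g(n,q)$ over the heavy buses $q$ that pass, minus $\xi$. Then $\lambda_g:=u_n-\hat u_n$ lies in $[0,2\xi]$.

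Now let the units be driven at any levels $\bs$. The \emph{corrected reading} $y_g$ of a light unit is the reading at its head $n$ minus $\hat u_ns_g$. For a heavy unit it is the reading itself, and we put $\lambda_g:=0$. By \eqref{eq:P1},
\begin{equation}\label{eq:M}
\by=\bM\bs+\bz_\varepsilon,\qquad M_{gh}:=R_{a(g)a(h)}\,c(h)+\begin{cases}\lambda_g,&g=h\\0,&g\neq h.\end{cases}
\end{equation}
The noise $\bz_\varepsilon$ has a fixed covariance $\bSigma_\varepsilon$ with diagonal entries at most $\varepsilon^2$. Each unit thus acts as an approximate meter for its unknown anchor. In particular, if $g$ and $h$ share a star and all levels have zero mean and variance at most $2\kappa^2$, then $y_g-y_h$ equals $\lambda_gs_g-\lambda_hs_h$ plus noise, and
\begin{equation}\label{eq:siblings}
\big(\E(y_g-y_h)^2\big)^{1/2}\leq4\sqrt2\,\kappa\xi+2\varepsilon\leq48\varepsilon\leq\rho/\sqrt2 .
\end{equation}

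\subsection{Separating the tips by feedback}\label{subsec:feedback}
Consider two sibling tips, each feeding $k$ identical units. Under independent levels, their voltages differ by only about $u/\sqrt k$, which can be far below the noise. However, all $k$ units of a star see the same small offset. If each injects in proportion to its own reading, their responses add up along the line feeding the tip, and the offset grows. Feeding back raw readings would saturate the inverters, so each unit will respond only to its difference from units with similar readings.

For a matrix $\bGamma\succeq\mathbf0$ indexed by units, put $\|\bnu\|_{\bGamma}:=(\bnu^\top\bGamma\bnu)^{1/2}$ and $d_{\bGamma}(g,h):=\|\be_g-\be_h\|_{\bGamma}$. A \emph{layer} with covariance $\bQ$ makes $J$ queries with independent level vectors from $N(\mathbf0,\bQ)$. It outputs the matrix $\hat\bGamma:=J^{-1}\sum_j\by_j\by_j^\top$ of corrected readings, whose mean is $\bM\bQ\bM^\top+\bSigma_\varepsilon$.

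The routine performs runs $k=0,\ldots,D$. Run $k$ consists of layers $0,\ldots,k$, all executed afresh. Layer $0$ uses $\bQ_0:=\kappa^2(\bI+\one\one^\top)$. Layer $i+1$ uses $\bQ=\bPhi_i(\hat\bGamma)$, where $\hat\bGamma$ is the output of layer $i$ in the same run.

The map $\bPhi_i$ is fixed at the end of run $i$. Let $\hat d_i$ be the distance given by the last output of that run, and define the weights
\begin{equation*}
w_{gh}:=\frac{e^{-\hat d_i(g,h)/\rho}}{Z_g},\qquad Z_g^2:=\sum_he^{-2\hat d_i(g,h)/\rho}\geq1 ,
\end{equation*}
so that $\sum_hw_{gh}^2=1$. Their dependence on $i$ is suppressed. Then $\bPhi_i(\bGamma)$ is the positive semidefinite matrix with quadratic form
\begin{equation}\label{eq:Phi}
\balpha^\top\bPhi_i(\bGamma)\balpha:=\kappa^2\sum_h\Big(\frac{\|\bbeta_h-\tau_h\be_h\|_{\bGamma}^2}{W^2}+\tau_h^2\Big),\qquad
\bbeta_h:=(w_{gh}\alpha_g)_g,\quad \tau_h:=\one^\top\bbeta_h .
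\end{equation}
In words, every unit $h$ serves as a reference. The units near $h$ inject a common random combination of their past deviations from $h$, plus a common random offset.

For the analysis, define the exact counterparts of the layer outputs:
\begin{equation*}
\bGamma_0:=\bM\bQ_0\bM^\top+\bSigma_\varepsilon,\qquad
\bGamma_{i+1}:=\bM\bPhi_i(\bGamma_i)\bM^\top+\bSigma_\varepsilon,\qquad d_i:=d_{\bGamma_i}.
\end{equation*}
Restarting each run makes the maps it uses independent of its own randomness. This yields the next lemma, proved in the appendix.

\begin{lemma}\label{le:layers}
The following hold for all $i\leq D$.
\begin{enumerate}
\item[(i)] In every run, the output $\hat\bGamma$ of layer $i$ satisfies $d_i^2/2\leq d_{\hat\bGamma}^2\leq2d_i^2$ for all pairs of units.
\item[(ii)] For every unit $g$, the squared weights $w_{gh}^2$ of the units $h$ with $\hat d_i(g,h)\leq\rho L$ sum to at least $1/2$.
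\item[(iii)] Every level has conditional variance at most $2\kappa^2$ given the preceding layers.
\item[(iv)] If $g$ and $g'$ share a star, then $\hat d_i(g,g')\leq\rho$, and $w_{gh}\geq w_{g'h}/8$ for all $h$.
\end{enumerate}
\end{lemma}

We can now show that feedback separates each tip from every other heavy bus.

\begin{lemma}\label{le:amplify}
If $b$ is a tip and $q\neq b$ is heavy, then $d_i(b,q)>W/2$ for some $i\leq D$.
\end{lemma}

\begin{IEEEproof}
Suppose first that $q$ is an ancestor of $b$. Then $(\be_b-\be_q)^\top\bM\one$ is the sum of the swings between them. The term $\one\one^\top$ in $\bQ_0$ gives $d_0(b,q)\geq\kappa\mu>W/2$.

Otherwise $b$ and $q$ are incomparable. Let $p$ be their deepest common ancestor. Let $\mcX$ be the set of units anchored in the subtree of the child of $p$ that contains $b$, and define $\mcY$ likewise for $q$. Call a vector \emph{aligned} if it is nonnegative on $\mcX$, nonpositive on $\mcY$, and zero elsewhere. Let $\mcK$ be the cone of aligned vectors whose entries sum to zero. Write $\mass(\bnu)$ for the sum of the entries of $\bnu$ over the star of $b$, which is contained in $\mcX$.

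\emph{Step 1: the feeder preserves alignment.} We claim that
\begin{equation}\label{eq:sign}
\bnu\in\mcK\quad\Longrightarrow\quad\balpha:=\bM^\top\bnu\ \text{ is aligned and }\ \mass(\balpha)\geq\mu\,\mass(\bnu).
\end{equation}
If $h\notin\mcX\cup\mcY$, then $R_{a(g)a(h)}=R_{p\,a(h)}$ for all $g\in\mcX\cup\mcY$, so $\alpha_h=0$. If $h\in\mcX$, then $R_{a(g)a(h)}=R_{pp}$ for all $g\in\mcY$. Since $\one^\top\bnu=0$,
\begin{equation*}
\alpha_h=c(h)\sum_{g\in\mcX}\nu_g\big(R_{a(g)a(h)}-R_{pp}\big)+\lambda_h\nu_h ,
\end{equation*}
and all terms are nonnegative. The case $h\in\mcY$ is symmetric. For $h$ in the star of $b$, the terms with $g$ in that star give $\alpha_h\geq c(h)r_b\mass(\bnu)$. Summing over the star gives $\mass(\balpha)\geq u_b\mass(\bnu)$, which proves \eqref{eq:sign}.

\emph{Step 2: each layer doubles the signal.} Assume that $d_i(b,q)\leq W/2$ for all $i\leq D$. We show by induction that
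\begin{equation}\label{eq:growth}
\|\bnu\|_{\bGamma_i}\geq\gamma_i\,\mass(\bnu)\quad\text{for all }\bnu\in\mcK,\qquad \gamma_i:=\frac{2^i\kappa\mu}{\sqrt N}.
\end{equation}
The star of $b$ has at most $N$ units. By \eqref{eq:sign} and the Cauchy--Schwarz inequality, $\|\bnu\|_{\bGamma_0}\geq\kappa\|\balpha\|_2\geq\kappa\,\mass(\balpha)/\sqrt N\geq\gamma_0\mass(\bnu)$.

Suppose \eqref{eq:growth} holds for some $i<D$. Take $\bnu\in\mcK$, put $\balpha=\bM^\top\bnu$, and form $\bbeta_h$ and $\tau_h$ as in \eqref{eq:Phi}. Each $\bbeta_h$ is aligned, but its entries need not sum to zero. Restore the balance by setting
\begin{equation*}
\bnu_h:=\begin{cases}\bbeta_h-\tau_h\be_q,&\tau_h\geq0\\ \bbeta_h-\tau_h\be_b,&\tau_h<0.\end{cases}
\end{equation*}
In both cases $\bnu_h\in\mcK$. By Lemma~\ref{le:layers}(iv) and \eqref{eq:sign},
\begin{equation}\label{eq:mass}
\mass(\bnu_h)\geq\mass(\bbeta_h)\geq\frac{w_{bh}}8\,\mass(\balpha)\geq\frac{w_{bh}\,\mu}8\,\mass(\bnu).
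\end{equation}
Call $h$ \emph{near} if $\hat d_i(b,h)\leq\rho L$. For such $h$, Lemma~\ref{le:layers}(i) gives $d_i(h,b)\leq\sqrt2\rho L\leq W/2$, and hence $d_i(h,q)\leq W$. The triangle inequality then yields $\|\bnu_h\|_{\bGamma_i}\leq\|\bbeta_h-\tau_h\be_h\|_{\bGamma_i}+|\tau_h|W$. So the summand of $h$ in \eqref{eq:Phi} is at least $\|\bnu_h\|_{\bGamma_i}^2/(2W^2)$. Using the induction hypothesis, \eqref{eq:mass}, and Lemma~\ref{le:layers}(ii),
\begin{equation*}
\|\bnu\|_{\bGamma_{i+1}}^2\geq\balpha^\top\bPhi_i(\bGamma_i)\balpha
\geq\frac{\kappa^2}{2W^2}\sum_{h\text{ near}}\gamma_i^2\,\frac{w_{bh}^2\mu^2}{64}\,\mass(\bnu)^2
\geq\Big(\frac{\kappa\mu}{16W}\Big)^2\gamma_i^2\,\mass(\bnu)^2 .
\end{equation*}
Since $\kappa\mu=32W$, this is \eqref{eq:growth} for $i+1$.

Finally, $\bnu=\be_b-\be_q$ lies in $\mcK$ and has $\mass(\bnu)=1$. Thus $d_D(b,q)\geq\gamma_D\geq\kappa\mu>W/2$, contrary to the assumption of Step 2.
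\end{IEEEproof}

Link two units if $\hat d_i(g,h)\leq\rho$ for all $i\leq D$, and call the connected components \emph{clusters}. By Lemma~\ref{le:layers}(iv), each cluster is a union of stars. Let $g$ be anchored at a tip $b$ and $h$ at $q\neq b$. Since $W/2\geq6\rho$, Lemma~\ref{le:amplify} provides an $i$ with $d_i(b,q)\geq6\rho$, and then
\begin{equation}\label{eq:gap}
\hat d_i(g,h)\geq\hat d_i(b,q)-2\rho\geq6\rho/\sqrt2-2\rho>\rho .
\end{equation}
Hence the star of every tip is a cluster by itself.

\subsection{Recovering the critical paths}\label{subsec:paths}
The routine next executes one more layer. Cluster $\mcU$ is driven at level $\kappa(\zeta_{\mcU}+\zeta_0)$, where all $\zeta$'s are independent standard Gaussians. Within each cluster, units at distance at most $\rho$ in the output of this layer are linked. The connected components become the new clusters.

\begin{lemma}\label{le:clusters}
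Each new cluster is a union of stars. The star of every tip and of every critical bus is a new cluster.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{le:bernstein}(ii) with $\tau=1/2$, all squared distances are within a factor of two of their means. By \eqref{eq:siblings}, no star is split, so the stars of tips remain clusters. Let $p$ be critical and $q\neq p$ heavy. Then
\begin{equation*}
\E(y_p-y_q)^2\geq\kappa^2\sum_{\mcU}\theta_{\mcU}(p,q)^2+\kappa^2\Big(\sum_{\mcU}\theta_{\mcU}(p,q)\Big)^2 .
\end{equation*}
If $p$ and $q$ are comparable, then $|\sum_{\mcU}\theta_{\mcU}(p,q)|$ is a sum of swings, and so is at least $\mu$. Otherwise, let $\mcU$ be the star of the tip in $\mcD_p$. By \eqref{eq:P2}, $\theta_{\mcU}(p,q)\geq Sr_p\geq\mu/2$. In both cases the standard deviation of $y_p-y_q$ is at least $\kappa\mu/2\geq6\rho$. The estimate in \eqref{eq:gap} then shows that the two stars are not linked.
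\end{IEEEproof}

Other clusters may still mix several stars, and the routine does not know which ones do. A final test resolves this. Call a cluster \emph{large} if its rating exceeds $S$; the star of every tip is large. Run the test of Section~\ref{subsec:calibration} with the large clusters as groups.

Let $\mcU$ be a large cluster with $c(\mcU)\leq2S$, and let $p$ be heavy. A heavy bus $q$ is a \emph{$\mcU$-partner} of $p$ if $(p,q,\mcU)$ passes and $\hat\theta_{\mcU}(p,q)\geq\mu/4$. The \emph{shortlist} of $p$ consists of its partners whose slope is within $\mu/4$ of the smallest slope among them.

\begin{lemma}\label{le:partners}
(i) If $p$ has a $\mcU$-partner $q$, then $q\notin\mcD_p$, so $p\neq0$. Moreover, $\mcD_p$ contains exactly one tip $b$, and $\mcU$ is its star.

(ii) Let $p$ be critical and let $\mcU$ be the star of the tip $b\in\mcD_p$. Then $\pi(p)$ is on the shortlist of $p$. If $\pi(p)$ is critical, it is the only bus on the shortlist.
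\end{lemma}

\begin{IEEEproof}
(i) By \eqref{eq:P2} and Lemma~\ref{le:test}, $2S\varrho(p,q)\geq\theta_{\mcU}(p,q)\geq\mu/4-\xi>2\xi$. Hence $q\notin\mcD_p$. The star $\mcU'$ of any tip in $\mcD_p$ is one of the groups, and $\theta_{\mcU'}(p,q)=c(\mcU')\varrho(p,q)>\xi$. Lemma~\ref{le:test} forces $\mcU'=\mcU$.

(ii) The set $\mcD_p$ is the union of the stars of the critical buses from $b$ to $p$. These stars are clusters, and only $\mcU$ is large because $\bar c_p\leq2S$. By \eqref{eq:P1} and Lemma~\ref{le:test}, the triple $(p,\pi(p),\mcU)$ passes. Its true slope is $\bar c_br_p\geq\mu/2$, so $\pi(p)$ is a partner. By (i) and \eqref{eq:P2}, every partner $q$ has true slope $\bar c_b\varrho(p,q)\geq\bar c_br_p$. Slopes are estimated to within $\xi$, so $\pi(p)$ is on the shortlist.

If $\pi(p)$ is critical, then $p$ is its only heavy child. Any other partner $q$ therefore lies outside $\mcD_{\pi(p)}$. Its true slope is at least $\bar c_b(r_p+r_{\pi(p)})\geq\bar c_br_p+\mu/2$. Since $\mu/2-2\xi>\mu/4$, it is not on the shortlist.
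\end{IEEEproof}

The stage ends with a walk for each large cluster $\mcU$ that has $c(\mcU)\leq2S$ and contains exactly one heavy bus. The walk starts at that bus and needs no further probing.
\begin{enumerate}
\item \emph{Accept} the current bus if it has a $\mcU$-partner and the clusters containing the visited buses, the current one included, have total rating at most $2S$. Otherwise stop.
\item If the shortlist of the accepted bus has a single member, move to it and repeat. Otherwise stop.
\end{enumerate}

\begin{lemma}\label{le:walk}
The walks accept exactly the critical buses, and each move goes from a bus to its parent.
\end{lemma}

\begin{IEEEproof}
Suppose the starting bus is accepted. By Lemma~\ref{le:partners}(i), $\mcU$ is the star of a tip. That tip is the only heavy bus in $\mcU$, so it is the starting bus. It is critical because $c(\mcU)\leq2S$.

Suppose the buses accepted so far are critical. By Lemma~\ref{le:partners}(ii), the current bus $p$ is the parent of the last one. If $p$ is accepted, then Lemma~\ref{le:partners}(i) shows that $p\neq0$ and that $\mcD_p$ has a single tip. So the heavy buses of $\mcD_p$ are the visited ones, and $\mcD_p$ is the union of their stars. These stars lie in the clusters counted by the walk. Hence $\bar c_p\leq2S$, and $p$ is critical.

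Conversely, every critical bus lies on a path of critical buses that starts at a tip. By Lemma~\ref{le:clusters}, a walk starts at this tip, and the rating counted at a bus $p$ of the path equals $\bar c_p\leq2S$. By Lemma~\ref{le:partners}(ii), the walk accepts each bus of the path and moves on to the next.
\end{IEEEproof}

The cluster of an accepted bus is its star. The stage has thus found the critical buses, their stars, and their paths, as required.

\subsection{Recovery guarantee}\label{subsec:guarantee}

\begin{proposition}\label{pro:recover}
On any feeder, $\textsc{Recover}(\mu)$ uses at most $KL^9(1+\sigma^2/\mu^2)$ actions. If $\mu\leq u$, it returns the correct tree with probability at least $0.95$.
\end{proposition}

\begin{IEEEproof}
There are $O(L)$ stages. Each uses $J\big(3+(D+1)(D+2)/2\big)=O(L^5)$ queries, and each query uses $O(1+L^3\sigma^2/\mu^2)$ actions.

By induction over the stages, the idealized routine is correct unless an application of Lemma~\ref{le:bernstein} fails. There are $O(N^3L^4)$ applications, each with $\tau\geq1/(4L)$. Given that the earlier steps succeeded, each fails with probability at most $2e^{-k_0K_1L/16}$. Since $N\leq e^L$, a large absolute constant $K_1$ makes the total at most $1/40$.

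The routine draws $O(JNL^3)$ levels. Before the first failure, each is conditionally Gaussian with variance at most $2\kappa^2$, by Lemma~\ref{le:layers}(iii). It thus leaves $[-1,1]$ with probability at most $2e^{-K_2L/4}$. With $K_1$ fixed, a large absolute constant $K_2$ makes this total at most $1/40$ as well.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
Under the linearized model with full metering, the time needed to identify a radial feeder is governed by one number, the smallest product of a line resistance and the inverter rating downstream of it. A closed-loop scheme reaches the resulting limit on every feeder up to polylogarithmic factors. For bounded degrees and equal ratings, a simpler version attains the worst-case optimum up to a constant. Open-loop and single-inverter schemes can be slower by factors of about $C$ and $C^2$.

The results have limits. The constants and the exponent in $L^9$ come from worst-case estimates and are too large to use as field settings, and no numerical tests were performed. Inverters acting together also move voltages more than a single one does, though never by more than when all move by their full ratings in the same direction. If that excursion is too large, the $c_n$ must be scaled down, and $u$ scales with them. Finally, the feedback step relies on zero-mean noise and on the linear model. It remains open whether similar limits hold under the exact ac equations, with meters only at the inverters, or on meshed and multiphase grids.

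\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{le:layers}]
(i) Fix a run $k$, a layer $i\leq k$, and two units $g,h$. Condition on everything before run $k$, which fixes $\bM$ and $\bPhi_0,\ldots,\bPhi_{k-1}$. Define backwards
\begin{equation*}
F_i(\bGamma):=d_{\bGamma}(g,h)^2,\qquad F_j(\bGamma):=F_{j+1}\big(\bM\bPhi_j(\bGamma)\bM^\top+\bSigma_\varepsilon\big),\quad j<i .
\end{equation*}
By \eqref{eq:Phi}, each $F_j$ has the form $\trace(\bA_j\bGamma)+a_j$ with nonrandom $\bA_j\succeq\mathbf0$ and $a_j\geq0$. Let $\hat\bGamma_j$ be the outputs of the run. Given the preceding layers, $F_j(\hat\bGamma_j)$ has mean $F_{j-1}(\hat\bGamma_{j-1})$ for $j\geq1$. For $j=0$ its mean is $F_0(\bGamma_0)=d_i(g,h)^2$. Apply Lemma~\ref{le:bernstein}(i) to each layer with $\tau=1/(2D+2)$. The ratio of $F_i(\hat\bGamma_i)$ to $d_i(g,h)^2$ then lies between $(1-\tau)^{D+1}\geq1/2$ and $(1+\tau)^{D+1}\leq2$, unless both vanish.

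(ii) There are at most $N+1\leq e^L$ units, and $w_{gh}^2\leq e^{-2\hat d_i(g,h)/\rho}$. The units with $\hat d_i(g,h)>\rho L$ therefore contribute at most $e^{-L}\leq1/2$.

(iii) The diagonal entries of $\bQ_0$ equal $2\kappa^2$. The function $x^2e^{-2x/\rho}$ decreases for $x\geq\rho$. Splitting the units as in (ii) thus gives $\sum_hw_{gh}^2\hat d_i(g,h)^2\leq2\rho^2L^2$. Let $\bGamma$ be either $\bGamma_i$ or the output of layer $i$ in some run. By (i), $d_{\bGamma}^2\leq4\hat d_i^2$. Taking $\balpha=\be_g$ in \eqref{eq:Phi},
\begin{equation*}
[\bPhi_i(\bGamma)]_{gg}=\kappa^2\Big(1+\frac1{W^2}\sum_hw_{gh}^2d_{\bGamma}(g,h)^2\Big)\leq\kappa^2\Big(1+\frac{8\rho^2L^2}{W^2}\Big)\leq2\kappa^2 .
\end{equation*}

(iv) By the preceding bound, $\bGamma_i$ is the covariance of \eqref{eq:M} under levels of variance at most $2\kappa^2$. So \eqref{eq:siblings} gives $d_i(g,g')\leq\rho/\sqrt2$, and (i) gives $\hat d_i(g,g')\leq\rho$. By the triangle inequality, the numerators of $w_{gh}$ and $w_{g'h}$ differ by a factor of at most $e$, and so do $Z_g$ and $Z_{g'}$. Finally, $e^2<8$.
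\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
We add a check that removes the need to know $u$. A \emph{trial} with guess $\mu$ first runs $\textsc{Recover}(\mu/2)$, and returns nothing unless this produces a tree. It then applies the following actions, computed from that tree. One action drives all buses at level $1$. For each threshold in \eqref{eq:thresholds}, consider the disjoint sets $\mcD_p$ for which $p$ is critical and $\pi(p)$ is not. These sets are driven at independent random levels $\pm1$ in $\lceil KL\rceil$ further actions.

Each of these $O(L^2)$ actions is repeated $O(1+L\sigma^2/\mu^2)$ times. With probability at least $0.98$, all averaged readings are then within $\mu/16$ of their means. The trial returns the tree if every two buses differ by more than $3\mu/4$ in the averaged readings of some action. Otherwise it returns nothing.

\emph{A trial returns a wrong tree with probability at most $0.05$.} If $u\geq\mu/2$, this is Proposition~\ref{pro:recover}. If $u<\mu/2$, the ends of a line of smallest swing differ by less than $\mu/2+\mu/8$ whenever the averages are accurate, and the check fails.

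\emph{If $\mu\leq u$, a trial returns the correct tree with probability at least $0.9$.} Suppose that $\textsc{Recover}$ succeeded. The first action separates the means at comparable buses by at least $\mu$. Let $p$ and $q$ be incomparable with $\bar c_p\leq\bar c_q$. Take the threshold $S$ at which $p$ is critical, and let $\mcU\supseteq\mcD_p$ be the driven set containing $p$. Then $q\notin\mcU$, since otherwise $c(\mcU)\geq\bar c_p+\bar c_q>2S$. Hence $R_{pm}\geq R_{qm}$ for all $m\in\mcU$, and \eqref{eq:P2} gives $\theta_{\mcU}(p,q)\geq u_p\geq\mu$. Whatever the other signs are, one of the two signs of $\mcU$ separates the means at $p$ and $q$ by at least $\mu$. For large $K$, all pairs are so separated with probability at least $0.98$. Accurate averages then pass the check.

The scheme works in rounds $i=0,1,\ldots$. Round $i$ performs $n_i:=\lceil4\log(2(i+2)^2/\eta)\rceil$ independent trials with $\mu=2^{-i}\sigma$. It stops if more than half of them return the same tree. By Hoeffding's inequality, round $i$ reports a wrong tree with probability at most $e^{-n_i/4}\leq\eta/(2(i+2)^2)$. These bounds sum to less than $\eta/2$, so the scheme is $\eta$-reliable.

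If $u>0$, let $i^*$ be the first round with $\mu\leq u$. By the same inequality, that round fails to report the correct tree with probability at most $\eta/8$. The rounds up to $i^*$ use $O(L^94^{i^*}n_{i^*})$ actions, and $4^{i^*}\leq1+4\sigma^2/u^2$. This gives the stated bound. The computations are least-squares fits, operations on matrices of order at most $N+1$, and graph searches.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bounded}]
(i) Modify $\textsc{Recover}(\mu)$ by taking
\begin{equation*}
D=0,\qquad\kappa=\tfrac12,\qquad\rho=\frac{\kappa\mu}{12\sqrt\Delta},\qquad J=\lceil K\log(N\Lambda/\eta)\rceil,
\end{equation*}
with $\varepsilon$ and $\xi$ defined from $\rho$ and $\kappa$ as before. Then \eqref{eq:relations} still holds. Use independent random signs $\zeta$ in place of standard Gaussians: levels are $\kappa\zeta_{\mcU}$ in the two tests and $\kappa(\zeta_{\mcU}+\zeta_0)$ in the two layers. Their covariances have the same form as before, and they never leave $[-1,1]$.

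Lemma~\ref{le:bernstein}(ii) again gives Lemma~\ref{le:test} and keeps squared distances within a factor of two of their means. A star now has at most $\Delta+1$ units. The ancestor case and the base case in the proof of Lemma~\ref{le:amplify} therefore give $d_0(b,q)\geq\kappa\mu/\sqrt{\Delta+1}\geq6\rho$ for every tip $b$ and heavy $q\neq b$. Thus \eqref{eq:siblings} and \eqref{eq:gap} hold, and Section~\ref{subsec:paths} applies unchanged.

There are $O(N^3\log(2\Lambda))$ applications of Lemma~\ref{le:bernstein}, all with $\tau\geq1/10$. For large $K$, the failure probability is at most $\eta$. Each of the $O(\log(2\Lambda))$ stages uses $4J$ queries of $O(1+\Delta\sigma^2/\mu^2)$ actions.

(ii) Fix a member of $\mcB_H$. For $k=0,\ldots,H-1$, let $\mathcal V_k$ be the set of its $2^k$ branching buses at depth $2k$. At each branching bus $p$, exchange the labels of the two children according to an independent fair bit. Different bit strings give different members of $\mcB_H$.

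Let $f_p(\bdelta)$ be the difference between the average leaf injections in the two branches at $p$. The bit of $p$ affects only the readings of its two children, whose means it exchanges. These means differ by $uf_p(\bdelta)$. Let $X_p$ be the log-likelihood ratio of the true bit of $p$ against its opposite after $T$ actions. By \eqref{eq:KL},
\begin{equation}\label{eq:swap}
\E X_p=\frac{u^2}{\sigma^2}\sum_{t=1}^T\E f_p(\bdelta(t))^2 .
\end{equation}
Bessel's inequality for the Haar basis on the leaves shows that every action satisfies
\begin{equation*}
\sum_{k=0}^{H-1}2^{-k}\sum_{p\in\mathcal V_k}\frac{f_p(\bdelta)^2}4\leq\frac{\|\bdelta\|_2^2}C\leq1 .
\end{equation*}
Hence, for some $k\geq\lfloor H/2\rfloor$, the average of $\E X_p$ over $\mathcal V_k$ is at most $I:=8Tu^2/(H\sigma^2)$. Since $\E e^{-X_p}=1$ and $\max\{-x,0\}\leq e^{-x-1}$, we have $\E|X_p|\leq\E X_p+1$. By Markov's inequality, the average of $|X_p|$ over $\mathcal V_k$ is at most $2(I+1)$ with probability at least $1/2$. On that event, convexity gives $\sum_{p\in\mathcal V_k}e^{-|X_p|}\geq Y:=2^ke^{-2(I+1)}$.

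The noise is independent across meters, and the rule choosing the actions does not involve the bits. The bits are therefore independent given the data. On the event above, no bit string has posterior probability greater than
\begin{equation*}
\prod_{p\in\mathcal V_k}\frac1{1+e^{-|X_p|}}\leq\frac1{1+Y}.
\end{equation*}
It follows that $\eta\geq Y/(2+2Y)$, and so $Y\leq4\eta$. This rearranges to the stated bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:open}]
(i) Let $\bP$ be a $C\times C'$ matrix with $C'>C$, entries in $[-1,1]$, and $\bP\bP^\top=\beta\bI$. A \emph{block} consists of $C'$ actions whose inverter levels are the columns of $\bP$. Given $\bs\in[-1,1]^C$, the vector $\bP^\top\bs/\beta$ has squared norm at most $C/\beta$. Adding a vector from the kernel of $\bP$ produces $\bx$ with $\bP\bx=\bs$ and $\|\bx\|_2^2=C/\beta$. Combining the readings of an unused block with the weights $\bx$ simulates the action with levels $\bs$, under noise covariance $(C/\beta)\bSigma$.

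Record enough blocks in advance, simulate $O(\log(1/\eta))$ runs of $\textsc{Recover}(\mu)$, and report the majority tree. For the open-loop scheme, let $\bP$ consist of $C$ rows of a Hadamard matrix whose order $C'$ is the power of two in $(C,2C]$. Then $\beta=C'$, and the simulated noise is admissible. For the single-inverter scheme, take $\bP=[\bI\ \ \mathbf0]$ with $C'=C+1$. Then $\beta=1$, and $\sigma^2$ is replaced by $C\sigma^2$. Proposition~\ref{pro:recover} gives both bounds.

(ii) Compare a member of $\mcB_H$ with the feeder obtained by exchanging the labels of the two children of the substation. As in \eqref{eq:swap}, the divergence is $(u^2/\sigma^2)\sum_t\E f_0(\bdelta(t))^2$. A single-inverter action has $|f_0|\leq2/C$, and \eqref{eq:BH} gives the second bound.

For an open-loop scheme, the law of the actions is the same on all feeders. Split the inverters into the two halves of the tree uniformly at random, and let $\chi_m=\pm1$ indicate the half containing inverter $m$. Then $f_0(\bdelta)=\frac2C\sum_m\chi_m\delta_m$, and $\E\chi_m\chi_n=-1/(C-1)$ for $m\neq n$. For every action,
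\begin{equation*}
\E_\chi f_0(\bdelta)^2=\frac4{C^2}\cdot\frac{C\|\bdelta\|_2^2-(\one^\top\bdelta)^2}{C-1}\leq\frac4{C-1}.
\end{equation*}
Some split therefore has divergence at most $4Tu^2/((C-1)\sigma^2)$, and \eqref{eq:BH} gives the first bound.
\end{IEEEproof}

\end{document}
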